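# Tight LP-Relative Bounds for Greedy Packing, with Applications to Auctions and Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For packing integer programs with $m$ constraints, Krysta (2005) stated a greedy approximation ratio of $Q\sqrt{\phi m}+1$. Here $Q$ is the ratio of the largest to the smallest non-zero coefficient, and $\phi$ measures how unequal the capacities are. We give a deterministic monotone greedy algorithm with ratio $O((Qm)^{1/(B+1)})$, for any integer $B\ge1$ such that each capacity is at least $B$ times every coefficient in its row. The hidden constant is absolute, $\phi$ disappears, and no linear program is solved. A variant matches the worst-case integrality gap up to an absolute constant, even when $B$ and $Q$ are prescribed separately for each row. For fixed $B$ and $Q=m^\gamma$, with rational $0\le\gamma\le1/B$, the exponent cannot be improved in polynomial time unless $\mathsf{NP}=\mathsf{ZPP}$. We also determine the LP-relative ratio of Krysta's own algorithm up to an additive $1$, and give applications to single-minded auctions and to unsplittable flow.

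## 1 Introduction

Allocating goods to single-minded bidders is an integer packing problem. Greedy algorithms suit this problem because they are often monotone, and monotone allocation rules yield truthful auctions [16]. Krysta [13] analyzed greedy packing through linear programming (LP) duality, and obtained a ratio that depends on the number of constraints, the range of the coefficients and the range of the capacities. We determine the best LP-relative guarantee in terms of such data, up to a constant factor, and attain it greedily.

We use the notation of [13]. Let $U$ be a set of $m$ elements, or rows, with capacities $b_e>0$. Let $\mathcal S$ be a family of $n$ non-empty sets, or columns, with repetitions allowed. A set $S$ has value $c_S>0$ and uses $q(e,S)\in[0,b_e]$ units of $e$. We write $e\in S$ if $q(e,S)>0$. All data are rational. The packing integer program (PIP) is

$$\max\Big\{\sum_{S}c_Sx_S\ :\ \sum_S q(e,S)x_S\le b_e\ \ \forall e\in U,\quad x\in\{0,1\}^{\mathcal S}\Big\}.\tag{1}$$

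It is a (0,1)-PIP if the coefficients are $0$ or $1$ and the capacities are integers. Let $LP$ be the optimum of the relaxation $0\le x\le1$. An algorithm has *LP-relative ratio* $\alpha$ if its output always has value at least $LP/\alpha$. This bounds both its approximation ratio and the integrality gap. An algorithm is *monotone* if a chosen set stays chosen when its value is raised and its coefficients are lowered, the other sets being unchanged.

A *profile* assigns to each row an integer *width* $B_e\ge1$ and a *spread* $Q_e\in[1,\infty]$. An instance *obeys* the profile if

$$q(e,S)\le b_e/B_e\quad\text{and}\quad q(e,S)\le Q_e\,q(e,S')\qquad\text{whenever }e\in S\text{ and }e\in S'.$$

Define $R\ge1$ and, if all spreads are finite, $\bar R\ge R$ by

$$\sum_{e\in U}\frac{\min\{Q_e,R\}}{R^{B_e+1}}=1,\qquad\qquad\sum_{e\in U}\frac{Q_e}{\bar R^{B_e+1}}=1.\tag{2}$$

Both left-hand sides are at least $1$ at the argument $1$ and decrease strictly to $0$, so the roots exist and are unique. For the uniform profile $(B,Q)$,

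$$\bar R=(Qm)^{1/(B+1)},\qquad R=\min\big\{(Qm)^{1/(B+1)},\,m^{1/B}\big\}.$$

### 1.1 Our contributions in outline

We present two greedy algorithms. Greedy-4 is monotone for each fixed profile with finite spreads, and has LP-relative ratio $O(\bar R)$. Greedy-5 has LP-relative ratio $O(R)$ for every profile (Theorem 1). Conversely, every profile is obeyed by an instance with integrality gap $\Omega(R)$ (Proposition 1). All three constants are absolute.

As in [13], the analysis combines two dual solutions. One covers the sets that still fit, and the other covers the sets that are already blocked. Three ingredients make this work.

- A product inequality shows that a blocked set always has a high price. This gives the exponent $1/(B+1)$ for $Q$ as well as for $m$.
- A potential defined by a one-dimensional minimization balances rows of different widths, and loses no factor that depends on the widths.
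- A separate rule for the first choice removes the need to compare the output with the most valuable single set. That comparison is an obstacle to monotonicity.

### 1.2 Earlier work and our improvements

**The main comparison.** Let $q_{max}$ and $q_{min}$ be the extreme non-zero coefficients, and let $\phi$ be the largest ratio $b_e/b_f$ over elements $e,f$ of a common set. Theorem 1 of [13] states the ratio

$$\frac{q_{max}}{q_{min}}\sqrt{\phi m}+1\tag{3}$$

for an algorithm called Greedy-1. Every instance obeys the uniform profile with $B=1$ and $Q=q_{max}/q_{min}$. Thus Greedy-4 removes $\phi$ and replaces $Q$ by $\sqrt Q$, and it improves further as the width grows.

We have not optimized the constants of Greedy-4, and we also give a sharp analysis of Greedy-1 itself. Its worst LP-relative ratio lies between $(\sqrt Q+1/\sqrt Q)\sqrt m$ and this number plus $1$ (Theorem 3 and Proposition 2). For (0,1)-PIP with arbitrary capacities the ratio is at most $\sqrt m+1$. Section 3.2 notes that (3), as printed, needs an extra hypothesis when $Q$ is close to $1$.

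**Other known bounds.** Gonen and Lehmann [11] obtained the greedy ratio $\sqrt{\sum_e b_e/q_{min}}$. This is $O(\sqrt{Qm})$ when all capacities are $O(q_{max})$, but it deteriorates as capacities grow.

In terms of $m$ and the width, the best bounds we know come from LP rounding [18, 19, 21, 4]. They are $O(m^{1/B})$ for general coefficients and $O(m^{1/(B+1)})$ for (0,1)-PIP. The latter extends to matrices whose non-zero entries are constant within each column [12]. Rounding every non-zero coefficient up to its row maximum also turns it into $O(Q\,m^{1/(B+1)})$ for spread $Q$.

Our ratio is polynomially smaller than both $m^{1/B}$ and $Q\,m^{1/(B+1)}$ whenever $Q=m^\gamma$ with $0<\gamma<1/B$. For example, for $B=2$ and $Q=m^{1/6}$ both earlier bounds are of order $m^{1/2}$, and ours is $O(m^{7/18})$. At the two endpoints of this range we match the known orders. Moreover, a few narrow rows do not determine our ratio. For a (0,1)-PIP with $m_b$ rows of capacity $b$, equation (2) gives $\bar R\le2\max_b m_b^{1/(b+1)}$. Bounds in terms of column sparsity [4, 8] concern a different parameter, and we do not improve them.

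Hardness within $m^{1/(B+1)-\varepsilon}$ is known for (0,1)-PIP [5, 7], and almost linear hardness is known for general coefficients at width one [8]. Theorem 2 covers the intermediate spreads for fixed $B$. Under a stronger complexity assumption, it leaves only a polylogarithmic factor.

**Consequences.** Consider single-minded bidders who want at most one unit of each good, with $b$ units of each good available. Briest, Krysta and Vöcking [6] gave a primal-dual $O(m^{1/(b+1)})$-approximation, and a deterministic truthful mechanism with ratio $O(m^{1/b})$. The ratio $O(m^{1/(b+1)})$ is attainable with truthfulness in expectation [15]. We attain it with a deterministic truthful mechanism, and extend it to bids for several units and to unequal supplies (Theorem 4). For logarithmically large supplies, [2, 6] have better constants.

For unsplittable flow in a graph with $m$ edges, where demands may exceed some capacities, the best bound we know in terms of $m$ and $d_{max}/b_{min}$ is $O(\sqrt m\log(2+d_{max}/b_{min}))$ [3, 20]. Here $d_{max}$ is the largest demand and $b_{min}$ the smallest capacity. Theorem 5 moves the logarithm under the square root.

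**Origins of the methods.** Choosing by value per price, with multiplicative price updates, is the method of [6], which builds on [10]. Our product weights have the form of Raghavan's pessimistic estimators [18], and our potential resembles Amemiya's formula for Orlicz norms. The idea of a back-up dual solution is Krysta's [13]. Further sources are named where they are used.

## 2 Adaptive greedy algorithms

An adaptive greedy algorithm recomputes the ranks of the sets after each choice. With Section 5 in mind, we treat a slightly more general problem. The family $\mathcal S$ is partitioned into groups $C_1,\dots,C_k$, the sets in one group have equal value, and a packing may contain at most one set from each group. In the relaxation, $x_S\le1$ is replaced by $\sum_{S\in C_i}x_S\le1$. Problem (1) is the case of singleton groups.

For $y\in\mathbb R^U_{\ge0}$ write $y(S)=\sum_eq(e,S)y_e$. The dual of the relaxation is

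$$\min\Big\{\sum_eb_ey_e+\sum_iz_i\ :\ z_i+y(S)\ge c_S\ \ \forall i\ \forall S\in C_i,\quad y,z\ge0\Big\}.$$

Given a packing $\mathcal P$ of value $c(\mathcal P)$, call a set *open* if its group is not represented in $\mathcal P$. An open set $S$ *fits* if $\mathcal P\cup\{S\}$ respects all capacities, and is *blocked* otherwise.

**Lemma 1.** *If $y\ge0$ and $y(S)\ge c_S$ for every open set $S$, then $LP\le c(\mathcal P)+\sum_eb_ey_e$.*

*Proof.* Let $z_i$ be the common value of the sets of $C_i$ if this group is represented in $\mathcal P$, and let $z_i=0$ otherwise. Then $(y,z)$ is dual feasible, and weak duality applies. $\square$

### 2.1 The upper bound

**Normalization and prices.** Fix a profile that the instance obeys. A row with $B_e\ge k$ is implied by the group constraints, in the relaxation too, so we delete it. Scale every other row so that $b_e=B_e$. Then $q(e,S)\le1$. From now on, sums over $e$ range over the remaining rows.

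Let $r$ be the least positive integer with $\sum_e\hat Q_e\,r^{-B_e-1}\le1$, where

$$\hat Q_e=Q_e\ \text{ for Greedy-4},\qquad\hat Q_e=\min\{Q_e,r\}\ \text{ for Greedy-5}.$$

Then $r\le\lceil\bar R\rceil$ and $r\le\lceil R\rceil$, respectively. Put

$$w_e=\frac{\hat Q_e}{B_e\,r^{B_e+1}},\qquad\text{so that}\qquad\sum_ew_e\le\sum_eB_ew_e\le1.\tag{4}$$

The first line of the algorithm fixes a number $K\ge1$. For a packing $\mathcal P$ and $\theta\in\Theta=\{1+j/k:j=0,1,2,\dots\}$, define

$$y_e(\mathcal P,\theta)=\frac{w_e}{K\theta^{B_e-1}}\prod_{T\in\mathcal P}\big(1+16r\,q(e,T)\big),\qquad F(\mathcal P)=\min_{\theta\in\Theta}\Big(\theta+\sum_ey_e(\mathcal P,\theta)\Big).$$

The *prices* of $\mathcal P$ are $y_e=y_e(\mathcal P,\theta)$, where $\theta$ is the smallest minimizer.

**The algorithms.** Ties are broken by a fixed order, and $c_S/0$ is read as $+\infty$.

1. *Greedy-4:* choose $T_0$ maximizing $c_S/(1+16r\,w(S))$, and set $\mathcal P:=\{T_0\}$, $K:=1+16r\,w(T_0)$.
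   *Greedy-5:* set $\mathcal P:=\emptyset$, $K:=1$.
2. While $F(\mathcal P)\le4$ and some set fits, compute the prices $y$ of $\mathcal P$ and add to $\mathcal P$ a fitting set that maximizes $c_S/y(S)$.
3. *Greedy-4:* output $\mathcal P$.
   *Greedy-5:* output the better of $\mathcal P$ and a single set of maximum value $c_{max}$.

**Theorem 1.** *Suppose the instance obeys the given profile.*

*(a) If all spreads are finite, Greedy-4 has LP-relative ratio at most $64\lceil\bar R\rceil+1$.*

*(b) Greedy-5 has LP-relative ratio at most $80\lceil R\rceil+1$.*

*On (PIP), both algorithms run in polynomial time, and Greedy-4 is monotone when the profile is held fixed.*

*Proof.* By (4) we have $1\le K\le1+16r\le17r$. After line 1 we have $F(\mathcal P)\le2$, as the choice $\theta=1$ shows. For Greedy-5 this is (4). For Greedy-4 it follows from
$$\sum_ew_e\big(1+16r\,q(e,T_0)\big)\le1+16r\,w(T_0)=K.$$

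In the next four steps, $\mathcal P$ is any packing reached by the algorithm with $F(\mathcal P)\le4$. Let $\theta$ be its minimizer and $y$ its prices.

**The prices have small dual cost.** We claim that

$$\theta\le4,\qquad\sum_ey_e\le3,\qquad\sum_eB_ey_e\le8.\tag{5}$$

The first two bounds hold because $\theta\ge1$ and $\theta+\sum_ey_e\le4$. For the third, put $\eta=1/(k\theta)$, so that $(1+\eta)\theta\in\Theta$. Since $\eta(B_e-1)\le1$,

$$(1+\eta)^{-(B_e-1)}\le\frac1{1+\eta(B_e-1)}\le1-\frac{\eta(B_e-1)}2.$$

Replacing $\theta$ by $(1+\eta)\theta$ cannot decrease the minimized expression. Hence $0\le\eta\theta-\frac\eta2\sum_e(B_e-1)y_e$. It follows that $\sum_eB_ey_e\le2\theta+\sum_ey_e\le2F(\mathcal P)\le8$.

**A product inequality.** Let $S$ be blocked, and let $e$ be a row that $\mathcal P\cup\{S\}$ violates. Write $B,Q,\hat Q$ for $B_e,Q_e,\hat Q_e$, and put $a=q(e,S)$. Let $a_1,\dots,a_p$ be the non-zero coefficients of the sets of $\mathcal P$ in row $e$. Then $a+\sum_ia_i>B$, and in particular $p\ge1$. Define

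$$\delta=\min\Big\{\tfrac12,\ \max\{1-a,\ \min_ia_i\}\Big\}.$$

We show that

$$\prod_{i=1}^p(1+16ra_i)\ge(8r)^{B-1}(1+16r\delta).\tag{6}$$

As long as two of the numbers $a_i$ have sum at most $1$, replace them by their sum. This preserves the total and does not increase the product. Let $g_1\ge\dots\ge g_h$ be the final numbers. They lie in $[\min_ia_i,1]$, and all except possibly $g_h$ exceed $1/2$. Their sum exceeds $B-a\ge B-1$, so $h\ge B$.

If $h>B$, then $g_B>1/2$. If $h=B$, then $g_B>(B-a)-(B-1)=1-a$ and $g_B\ge\min_ia_i$. In both cases $g_B\ge\delta$ and $g_1,\dots,g_{B-1}>1/2$. The first $B$ factors now give (6).

**Blocked sets are expensive.** We claim that

$$y(S)\ge\frac1{2rK}\qquad\text{for every blocked set }S.\tag{7}$$

It suffices to bound $ay_e$, with $e$ as above. From (6), $\theta\le4$ and $2^{B-1}\ge B$ we get

$$Ky_e\ \ge\ \frac{\hat Q}{Br^{B+1}}\,(2r)^{B-1}(1+16r\delta)\ \ge\ \frac{\hat Q\,(1+16r\delta)}{r^2}.\tag{8}$$

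*Case $a>1/2$.* If $\hat Q=r$, then (8) gives $Ky_e\ge1/r$. Otherwise $\hat Q=Q$. Every $a_i$ is at least $a/Q$, so $\delta\ge1/(2Q)$, and (8) gives $Ky_e\ge8/r$. Either way $ay_e\ge1/(2rK)$.

*Case $a\le1/2$.* Now $\delta=1/2$, so $Ky_e\ge8\hat Q/r$. If $\hat Q\ne Q$, the algorithm is Greedy-5, with $\hat Q=r$ and $K=1$. Then $y_e\ge8$, contrary to (5). Hence $\hat Q=Q$. If $a>1/(4Q)$, we get $ay_e\ge2/(rK)$, as required.

It remains to exclude $a\le1/(4Q)$. In that situation every $a_i$ is at most $1/4$, and $\sum_ia_i>B-1/4$. Bernoulli's inequality gives $1+16ra_i\ge(1+4r)^{4a_i}$. So the product in (6) is at least $(4r)^{4B-1}$, and

$$Ky_e\ge\frac{(4r)^{4B-1}}{B\,r^{B+1}4^{B-1}}=\frac{4^{3B}r^{3B-2}}B\ge64r.$$

Since $K\le17r$, this gives $y_e>3$, again contrary to (5). This proves (7).

**Two dual solutions.** Let $\lambda$ be the maximum of $c_S/y(S)$ over the sets that fit, with $\lambda=0$ if none fits. If $\lambda$ is finite, the vector $y^1=\lambda y$ satisfies $y^1(S)\ge c_S$ for every fitting set. For the blocked sets, define

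$$y^2=2rc_{T_0}\,y+16rc_{T_0}\,w\ \text{ for Greedy-4},\qquad y^2=2rc_{max}\,y\ \text{ for Greedy-5}.$$

Every blocked set $S$ satisfies $y^2(S)\ge c_S$. For Greedy-5 this is (7) with $K=1$. For Greedy-4, the choice of $T_0$ and (7) give

$$c_S\le c_{T_0}\frac{1+16r\,w(S)}K\le\frac{c_{T_0}}K+16rc_{T_0}\,w(S)\le y^2(S).$$

By (4) and (5), $\sum_eB_ey_e^2\le D$, where $D=32rc_{T_0}$ for Greedy-4 and $D=16rc_{max}$ for Greedy-5. Applying Lemma 1 to $y^1+y^2$ yields

$$LP\le c(\mathcal P)+8\lambda+D.\tag{9}$$

**The ratio.** Let $\mathcal P^*$ be the packing at the end of line 2, and let $V$ be the total value added in that line. We claim that (9) applies at some moment with $\lambda\le8rV$.

If $F(\mathcal P^*)\le4$, then no set fits at the end, and $\lambda=0$ there. Otherwise $F$ has grown from at most $2$ to more than $4$. Suppose iteration $t$ adds $T_t$ at prices $y^{(t)}$. Keeping the old value of $\theta$ shows that this increases $F$ by at most $16r\,y^{(t)}(T_t)$. Therefore

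$$\sum_ty^{(t)}(T_t)>\frac1{8r},\qquad\text{while}\qquad\sum_tc_{T_t}=V.$$

So some iteration has $c_{T_t}\le8rV\,y^{(t)}(T_t)$. By the greedy rule, $\lambda\le8rV$ in that iteration. In both cases,

$$LP\le c(\mathcal P^*)+64rV+D.\tag{10}$$

For Greedy-4, $c(\mathcal P^*)=c_{T_0}+V$, so $LP\le(64r+1)\,c(\mathcal P^*)$. For Greedy-5, $c(\mathcal P^*)=V$, so

$$LP\le(64r+1)V+16rc_{max}\le(80r+1)\max\{V,c_{max}\}.\tag{11}$$

**Running time and monotonicity.** The integer $r$ is found by binary search. There are at most $k$ iterations. Each needs only the $3k+1$ values $\theta\le4$ of $\Theta$. All exponents $B_e$ are less than $k$, so all numbers have polynomial length.

Now raise the value and lower the coefficients of a chosen set $S$. The numbers $k,r,w_e$ are unaffected. Until $S$ is chosen, the new run makes the same choices as the old one, and so has the same $K$, prices and potential. If it reaches the step at which the old run chose $S$, then the modified set still fits and its score has not decreased. Hence it is chosen. This proves that Greedy-4 is monotone. It also proves that lines 1–2 of Greedy-5 are monotone. $\square$

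### 2.2 The lower bounds

We first show that $R$ is the right order for every profile. The construction extends the complete-hypergraph examples of [4, 7]. Rows that mix large and small coefficients are also used in [4, 8].

**Proposition 1.** *Every profile is obeyed by an instance of (PIP) with unit values and integrality gap at least $R/66$.*

*Proof.* The gap is always at least $1$, so assume $R\ge66$. By (2) and $\sum_{B\ge1}2^{-B}=1$, some $B$ satisfies

$$\sum_{e:B_e=B}\min\{Q_e,R\}\ge2^{-B}R^{B+1}.$$

For these rows put $g_e=\lfloor\min\{Q_e,R\}\rfloor$. Let $t=\lfloor R/22\rfloor\ge R/33$, and take $n=Bt$ columns. Since $\binom nB\le(2.72\,t)^B\le(R/8)^B$,

$$\sum_{e:B_e=B}g_e\ge2^{-B-1}R^{B+1}\ge2R\binom nB.$$

Each $g_e$ is at most $R$. So we can split off, one after another, $\binom nB$ disjoint batches of rows, each with $t\le\sum g_e\le2R$. Assign one batch to each set $I$ of $B$ columns.

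Distribute the columns outside $I$ among the rows of its batch, giving at most $Bg_e$ of them to row $e$. That row gets capacity $B$, coefficient $1$ on $I$, and coefficient $1/g_e$ on the columns given to it. All other coefficients are zero. The instance obeys the profile.

Each row sum is at most $2B$, so $x\equiv1/2$ is feasible and $LP\ge Bt/2$. On the other hand, any $B$ columns together with one more column violate a row. The gap is therefore at least $t/2\ge R/66$. $\square$

The next result applies to all polynomial-time algorithms. It combines rows of the same kind with the construction of Feige et al. [9] and the random sampling of Zuckerman [22].

**Theorem 2.** *Fix an integer $B\ge1$ and a rational $\gamma\in[0,1/B]$. Consider (PIP) with the uniform profile $(B,m^\gamma)$, for which $R=\bar R=m^{(1+\gamma)/(B+1)}$. The ratios below refer to all sufficiently large $m$.*

*(a) For every $\varepsilon>0$, no polynomial-time algorithm has ratio $R/m^\varepsilon$, unless $\mathsf{NP}=\mathsf{ZPP}$.*

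*(b) Suppose that, for some $\delta>0$, 3-SAT on inputs of length $N$ has no bounded-error randomized algorithm with running time $2^{O(N^\delta)}$. Then there is a constant $c$ such that no polynomial-time algorithm has ratio $R/\log_2^cm$.*

The recently reported subexponential algorithms for 3-SAT save only logarithmic factors in the exponent (see [14]). They do not contradict the assumption in (b).

*Proof.* By the PCP theorem [1], there are a constant $\eta>0$ and a polynomial-time reduction from 3-SAT to 3-CNF formulas with the following property. Satisfiable inputs give satisfiable formulas. Unsatisfiable inputs give formulas in which every assignment falsifies at least an $\eta$ fraction of the clauses. Let the resulting formula have $M$ clauses, and hence at most $3M$ variables.

**Sampling.** For an integer $k$ chosen below, draw $k$ lists, each of $\ell=\lceil\eta^{-1}\ln(4k)\rceil$ independent uniformly random clauses. The probability that some set of at least $\eta M$ clauses is missed by $M$ different lists is at most $2^Mk^M(1-\eta)^{\ell M}\le2^{-M}$. So, in the unsatisfiable case, with probability at least $1/2$ every assignment satisfies fewer than $M$ lists. Call this the good event.

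**The instance.** There is a column $(i,\sigma)$ of value $1$ for each list $i$ and each assignment $\sigma$ to its variables that satisfies it. There are at most $k8^\ell=k^{O(1)}$ columns.

Put $\mu=k^{(B+1)/(1+\gamma)}\ge k$ and $g=\lfloor\mu^\gamma\rfloor\le k$. Partition $\{1,\dots,k\}$ into $\lceil k/g\rceil$ blocks of size at most $g$. All rows have capacity $B$, and they are of two kinds.

- For each $i$, one row has coefficient $1$ on all columns $(i,\sigma)$.
- For each variable $v$, bit $\beta$, set $I$ of $B$ indices and block $J$, there is one row. It has coefficient $1$ on the columns $(i,\sigma)$ with $i\in I$ and $\sigma(v)=\beta$. It has coefficient $1/g$ on those with $i\in J$ and $\sigma(v)=1-\beta$.

Since $\lceil k/g\rceil\le4k/\mu^\gamma$, there are at most $k+24Mk^{B+1}/\mu^\gamma\le25M\mu$ rows. Add zero rows until $m=25M\lceil\mu\rceil$. Then $g\le m^\gamma$, so the instance obeys the profile. Also $m\ge k$ and $R\le50Mk$.

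**The two cases.** If the formula is satisfiable, the $k$ restrictions of a satisfying assignment form a packing. Indeed, in a row of the second kind they contribute either at most $B$ coefficients $1$, or at most $g$ coefficients $1/g$, but never both kinds.

Suppose the formula is unsatisfiable and the good event holds. A packing has at most $B$ columns with any given index. Keep one column for each index that occurs. If the kept columns give both values to a variable, then each value is given by fewer than $B$ of them, since otherwise a row of the second kind is violated. Discard all kept columns that contain such a variable. This discards at most $6(B-1)M$ columns. The remaining columns are consistent, so there are fewer than $M$ of them. Hence the packing has fewer than $6B^2M$ columns.

**Choosing $k$.** Suppose an algorithm has ratio $R/h(m)$, where $h(m)\ge300B^2M^2$. In the satisfiable case it finds at least $k\,h(m)/(50Mk)\ge6B^2M$ columns. It therefore decides 3-SAT with one-sided error, in time polynomial in $N$ and $k$.

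For $h(m)=m^\varepsilon$, a value $k=M^{O(1)}$ suffices. Then $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. For $h(m)=\log_2^cm$, a value $k=2^{O(M^{2/c})}$ suffices. Since $M=N^{O(1)}$, the running time is $2^{O(N^\delta)}$ when $c$ is large enough. $\square$

## 3 Oblivious greedy algorithms

An oblivious greedy algorithm [13, 16] gives each set a rank $\rho(S,c_S)$ that does not depend on the other sets and increases strictly with $c_S$. It examines the sets in non-increasing order of rank and accepts each set that fits. In this section the groups are singletons, and every row is scaled so that $b_e=1$. Krysta's Greedy-1 then uses the rank

$$\rho_1(S)=c_S/\sqrt{\|S\|},\qquad\text{where }\|S\|=\sum_eq(e,S).$$

### 3.1 The upper bound

We keep the plan of [13], which averages a uniform dual solution with a back-up solution. The change is that our back-up solution is quadratic in the contributions of the accepted sets.

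**Theorem 3.** *If every row has spread at most $Q$, then Greedy-1 has LP-relative ratio at most $\kappa\sqrt m+1$, where $\kappa=\sqrt Q+1/\sqrt Q$. If, before scaling, every capacity is an integer multiple of $q_{max}$, the bound also holds with $\kappa=q_{max}/q_{min}$. In particular, the ratio for (0,1)-PIP is at most $\sqrt m+1$.*

*Proof.* Let $\mathcal P$ be the output and $V=c(\mathcal P)$.

**Two dual solutions.** Put $u_e=\sum_{T\in\mathcal P}\rho_1(T)\sqrt{q(e,T)}$. The vector $\big(\rho_1(T)\sqrt{q(e,T)}\big)_{e\in U}$ has Euclidean length $c_T$. So the triangle inequality gives $\sum_eu_e^2\le V^2$. Define

$$y^1_e=\frac V{\sqrt m},\qquad y^2_e=\frac{\sqrt m\,u_e^2}V,\qquad y=\kappa\,\frac{y^1+y^2}2.$$

Then $\sum_ey_e\le\kappa\sqrt m\,V$. By Lemma 1, it remains to show that $y(S)\ge c_S$ for every rejected set $S$.

**Feasibility.** Let $e$ be a row that caused the rejection of $S$, and put $a=q(e,S)$. Let $a_1,\dots,a_p$ be the non-zero coefficients in this row of the sets accepted before $S$. Then $p\ge1$ and $a+\sum_ia_i>1$. We claim that

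$$\kappa\sum_{i=1}^p\sqrt{aa_i}\ge1.\tag{12}$$

For the first value of $\kappa$, the relation $a/a_i\in[1/Q,Q]$ gives $a+a_i\le\kappa\sqrt{aa_i}$. Summing over $i$ proves (12). For the second, let the unscaled capacity be $jq_{max}$. Then $p\ge j$, and $a$ and all $a_i$ are at least $1/(j\kappa)$, which again proves (12).

The sets accepted before $S$ have rank at least $\rho_1(S)$, so $u_e\ge\rho_1(S)\sum_i\sqrt{a_i}$. By the arithmetic-geometric mean inequality and (12),

$$y(S)\ge\kappa\sqrt{y^1(S)\,y^2(S)}\ge\kappa\sqrt{\|S\|\,a}\;u_e\ge\kappa\,c_S\sum_i\sqrt{aa_i}\ge c_S.\qquad\square$$

### 3.2 The lower bound

The two-instance argument of Gonen and Lehmann [11] can be adapted to show that the leading constant is exact.

**Proposition 2.** *Let $Q\ge1$ be rational, $m\ge1$ and $\varepsilon>0$. Every oblivious greedy algorithm has LP-relative ratio at least $(\sqrt Q+1/\sqrt Q)\sqrt m-\varepsilon$ on instances with $m$ rows of spread at most $Q$.*

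*Proof.* Take $\alpha$ slightly above $1/(Q+1)$ and $\beta=Q\alpha$, so that $\alpha+\beta>1$ and $1/2<\beta\le1$. Let $S_e$ use $\alpha$ units of $e$ and nothing else, and give it value $1$. Let $T$ use $\beta$ units of every element. Fix $v>0$.

Suppose $\rho(T,v)>\rho(S_e,1)$ for all $e$. Present $T$ with value $v$, and $\lceil1/\alpha\rceil$ copies of each $S_e$. The algorithm obtains $v$, while $LP\ge m/\alpha$.

Otherwise some $S_e$ outranks $T$ at every value $v'<v$. Present this $S_e$ and two copies of $T$ with value $v'$. The algorithm obtains $1$, while $LP\ge v'/\beta$.

As $v,v'\to\sqrt{Qm}$ and $\alpha\to1/(Q+1)$, both ratios tend to $(Q+1)\sqrt{m/Q}$. $\square$

*Remark.* For $Q$ close to $1$, this lower bound exceeds (3). The proof in [13] uses the inequality $p\ge b_e/q_{max}$. This holds under the divisibility hypothesis of Theorem 3, but not in general.

The bound (3) can fail even against the integral optimum. Let all capacities be $4$. For each element take two sets of value $1$, each using two units of it. Add one set that uses three units of every element and has value slightly above $\sqrt{3m/2}$. Greedy-1 accepts only this set, while the value $2m$ is attainable. The ratio exceeds $1.63\sqrt m$, whereas (3) equals $1.5\sqrt m+1$.

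## 4 An application to truthful auctions

There are $m$ goods, and good $e$ has integer supply $b_e$. A single-minded bidder wants one non-empty multiset of goods and has a positive value for it. Both the multiset and the value are private. Every desired or declared multiset contains at most $Q_e$ units of good $e$, where the integers $1\le Q_e\le b_e$ are public. Every collection of bids then obeys the profile $(\lfloor b_e/Q_e\rfloor,Q_e)_{e\in U}$. Let $R$ and $\bar R$ refer to this profile.

We use the following standard fact [16, 6]. Suppose a monotone allocation rule gives each bidder either her declared bundle or nothing. Charge each winner the infimum of the values with which her declared bundle would win, and charge losers nothing. Then truthful bidding is a dominant strategy.

**Theorem 4.** *In this setting there are deterministic polynomial-time truthful mechanisms that approximate the optimal welfare within*

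*(a) $64\lceil\bar R\rceil+1$, without solving any linear program;*

*(b) $128\lceil R\rceil+2$, using linear programming.*

*In particular, if bids contain at most $Q$ units of each good and all supplies are at least $BQ$, for integers $B,Q\ge1$, then the ratio in (a) is $O((Qm)^{1/(B+1)})$.*

*Proof.* For (a), use Greedy-4 and Theorem 1.

For (b) we use an LP-based case distinction, a device due to Mu'alem and Nisan [17]. Let $r$ be as in Greedy-5. Let $j^*$ be the bidder with the highest value, with ties broken by index, and let $L$ be the LP optimum *without* $j^*$. If $L\le32rc_{max}$, serve only $j^*$. Otherwise run lines 1–2 of Greedy-5 on all bids and output the resulting packing.

**Ratio.** In the first branch, $LP\le L+c_{max}\le(32r+1)c_{max}$. In the second, $16rc_{max}<L/2\le LP/2$, so (11) gives $LP\le(128r+2)V$.

**Monotonicity.** Let a winner $j$ raise her value and shrink her bundle. If she won in the first branch, she remains the highest bidder and $L$ is unchanged, so she wins again.

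Suppose she won in the second branch. By the monotonicity of lines 1–2, she wins again if that branch is taken. If she is now the highest bidder, she also wins in the first branch. If she is not, then $j^*$ and $c_{max}$ are unchanged and $L$ has not decreased, so the second branch is taken.

**Payments.** Run the greedy selection without $j$, keeping the same $k,r,w$. Her greedy threshold is the least value needed to win one of its selection steps at which her bundle fits. It is zero if her bundle fits at a moment when $F\le4$ and no competitor fits.

In (b), her outcome also depends on three further thresholds. Two are the highest competing value and the LP optimum without $j$ divided by $32r$. The third matters when she is not the highest bidder. It is the largest value of her bid for which the dual program without $j^*$ has a solution of cost at most $32rc_{max}$, and it is found by a linear program in which that value is a variable. So all payments can be computed in polynomial time. $\square$

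## 5 An application to unsplittable flow

We are given a directed or undirected graph with $m$ edges of capacities $b_e>0$, and $k$ commodities. Commodity $i$ has two terminals, a demand $d_i>0$ and a profit $c_i>0$. The task is to route a set of commodities of maximum total profit, each along one path, within the capacities. We do not assume that $d_{max}\le b_{min}$.

Let $C_i$ consist of the simple paths for commodity $i$ whose edges all have capacity at least $d_i$. Discard commodities with $C_i=\emptyset$. A path $S\in C_i$ has value $c_i$ and uses $d_i$ units of each of its edges. This is the grouped problem of Section 2, and $LP$ is the usual path relaxation.

Greedy-5 still runs in polynomial time. For each open commodity, a cheapest fitting path is a shortest path among the edges with residual capacity at least $d_i$.

**Theorem 5.** *Let $\Delta=d_{max}/\max\{d_{min},b_{min}\}$. Unsplittable flow with arbitrary profits has a deterministic polynomial-time algorithm with LP-relative ratio*

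$$O\Big(\min\big\{m,\ \sqrt{m\log(2+\Delta)}\big\}\Big).$$

*Proof.* Scale so that $\max\{d_{min},b_{min}\}=1$, and put $L=\max\{0,\lceil\log_2\Delta\rceil\}$. If $L+1>m$, run Greedy-5 with the profile $(1,\infty)$, for which $R=m$.

Otherwise split the commodities by demand, as in [3]. Run Greedy-5 on each class, and return the best solution. Since $LP$ is at most the sum of the LP optima of the classes, the ratio is at most the sum of their ratios.

The first class contains the demands of size at most $1/2$. If it is non-empty, then $b_{min}=1$. So it obeys the profile $(2,\infty)$, for which $R=\sqrt m$.

For $j=0,\dots,L$, class $j$ contains the demands in $(2^{j-1},2^j]$. Say that an edge has level $i$ if its capacity lies in $(2^{i-1},2^i]$, and let $m_i$ be the number of such edges. Class $j$ cannot use edges of level below $j$, so we omit them. To an edge of level $j+h$, with $h\ge0$, assign $Q_e=2$ and $B_e=\max\{1,h\}$. This width is valid for $h=0$ by the definition of $C_i$, and for $h\ge1$ because $2^{h-1}\ge h$.

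Put $M_j=\sum_{h\ge0}2^{-h}m_{j+h}$. For $x\ge2$,

$$\sum_e\frac{Q_e}{x^{B_e+1}}\le\frac1{x^2}\sum_e2\cdot2^{1-B_e}\le\frac{4M_j}{x^2}.$$

So the parameter $R_j$ of class $j$ is at most $2+2\sqrt{M_j}$. Each edge contributes at most $2$ to $\sum_jM_j$. By the Cauchy–Schwarz inequality and $L+1\le m$,

$$\sum_{j=0}^LR_j\le2(L+1)+2\sqrt{2m(L+1)}=O\big(\sqrt{m(L+1)}\big).$$

Theorem 1(b) completes the proof. $\square$

The row-by-row widths are what saves the factor $\sqrt{L+1}$ here. A uniform width would charge $\sqrt m$ to every class, although each edge is narrow for only a few classes. The known hardness bounds are of order $m^{1/2-\varepsilon}\sqrt{\log(d_{max}/b_{min})}$ [3, 20], with the same dependence on the demand-to-capacity ratio.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, **45**(3), 1998.
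2. Y. Azar, I. Gamzu and S. Gutner. Truthful unsplittable flow for large capacity networks. In *Proc. SPAA*, 2007.
3. Y. Azar and O. Regev. Combinatorial algorithms for the unsplittable flow problem. *Algorithmica*, **44**(1), pp. 49–66, 2006.
4. N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan. On $k$-column sparse packing programs. In *Proc. IPCO*, 2010.
5. Y. Bartal, R. Gonen and N. Nisan. Incentive compatible multi-unit combinatorial auctions. In *Proc. TARK*, 2003.
6. P. Briest, P. Krysta and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM J. Comput.*, **40**(6), pp. 1587–1622, 2011.
7. C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, **33**(4), 2004.
8. C. Chekuri, K. Quanrud and M. R. Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. arXiv:1902.08698, 2019.
9. U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, **43**(2), 1996.
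10. N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, **37**(2), 2007.
11. R. Gonen and D. Lehmann. Optimal solutions for multi-unit combinatorial auctions: branch and bound heuristics. In *Proc. EC*, 2000.
12. S. G. Kolliopoulos and C. Stein. Approximating disjoint-path problems using greedy algorithms and packing integer programs. In *Proc. IPCO*, 1998.
13. P. Krysta. Greedy approximation via duality for packing, combinatorial auctions and routing. In *Proc. MFCS*, 2005.
14. M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
15. R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *J. ACM*, **58**(6), 2011.
16. D. Lehmann, L. I. O'Callaghan and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *J. ACM*, **49**(5), pp. 577–602, 2002.
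17. A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. In *Proc. AAAI*, 2002.
18. P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, **37**, pp. 130–143, 1988.
19. P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, **7**, pp. 365–374, 1987.
20. F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627, 2015.
21. A. Srinivasan. Improved approximation guarantees for packing and covering integer programs. *SIAM J. Comput.*, **29**, pp. 648–670, 1999.
22. D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, **25**(6), 1996.
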